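# Primal recovery without dual convergence in deflected subgradient methods for linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a deflected subgradient method for the Lagrangian dual of an equality-constrained linear program, the search direction is proportional to the residual of a convex combination of the subproblem solutions. Sherali and Choi showed that these combinations approach primal optimality if the dual iterates converge, the early weights vanish, and the step length $\lambda_k$ is at least a fixed multiple of the weight $\alpha_k$ of the newest solution. We ask whether dual convergence is needed. For regularly behaved vanishing steps and weights, with deflection parameters at most one, it is not: the conditions $\lambda_k/\alpha_k\to0$ and $\sum\lambda_k/\alpha_k=\infty$ guarantee primal recovery. Under their step length condition, in contrast, recovery can fail. Dual convergence has a separate threshold, at $\lambda_k$ of order $\alpha_k^{3/2}$. For power-law parameters our conditions are necessary and sufficient, in the worst case over all choices of subproblem solutions. We also give a negative answer to the question on dual convergence that Sherali and Choi left open.

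*Keywords:* Lagrangian duality; Linear programming; Deflected subgradient optimization; Primal recovery; Heavy-ball method

## 1. Introduction

Let a feasible linear program be given in the form

$$\text{LP: Minimize }\{cx:\ Ax=b,\ x\in X\},$$

where $X$ is a polytope over which linear functions are easy to minimize. Its Lagrangian dual maximizes

$$\theta(\pi)=\min\{cx+\pi\cdot(Ax-b):\ x\in X\}. \tag{1}$$

We write $\theta^*$ for the common optimal value, and $X^*$ and $\Pi^*$ for the primal and dual optimal sets. A deflected subgradient method picks any solution $x_{\pi_k}$ of (1) at $\pi_k$ and sets

$$g_k=Ax_{\pi_k}-b,\qquad d_k=g_k+\psi_kd_{k-1},\qquad \pi_{k+1}=\pi_k+\lambda_kd_k, \tag{2}$$

with $d_0=0$. We call the positive sequences $\{\psi_k\},\{\lambda_k\}$ a *rule*.

Sherali and Choi [14] attach to (2) the convex combinations $x_k=\sum_{j\le k}\mu_j^kx_{\pi_j}$ whose weights satisfy $\psi_j\mu_j^k=\mu_{j-1}^k$. Put

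$$\alpha_k=\mu_k^k,\qquad \sigma_k=\lambda_k/\alpha_k,\qquad e_k=Ax_k-b .$$

Then $\alpha_1=1$, $1/\alpha_k=1+\psi_k/\alpha_{k-1}$ and $e_k=\alpha_kd_k$, so the method reads

$$x_k=(1-\alpha_k)x_{k-1}+\alpha_kx_{\pi_k},\qquad \pi_{k+1}=\pi_k+\sigma_ke_k. \tag{3}$$

Theorem 3 of [14] shows that the accumulation points of $\{x_k\}$ are optimal, provided that $\{\pi_k\}$ converges, each weight $\mu_j^k$ vanishes as $k\to\infty$, and $\sigma_k$ stays bounded away from zero. Remark 4 of [14] proposes the choices $\psi_k\equiv1$ and $\psi_k=\lambda_{k-1}/\lambda_k$, with divergent series step lengths, and leaves their dual convergence open.

Our question is whether primal recovery depends on dual convergence at all, and which rules deliver each of them. A *run* of a rule is determined by the problem, the starting point and the choices of $x_{\pi_k}$. A property is *guaranteed* if it holds in every run. *Primal recovery* means $\operatorname{dist}(x_k,X^*)\to0$. We call a rule *regular* if $\psi_k\le1$, $\alpha_k\to0$, $\lambda_k\to0$, and there are real numbers $p,s$ with

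$$\alpha_k/\alpha_{k-1}=1-(p+o(1))\alpha_k,\qquad \sigma_k/\sigma_{k-1}=1-(s+o(1))\alpha_k. \tag{4}$$

For regular rules we prove the following.

- Feasibility, $e_k\to0$, is guaranteed if and only if $\sum\sigma_k=\infty$.
- Given this, primal recovery is guaranteed if $\sigma_k\to0$, and is not guaranteed if $\liminf\sigma_k>0$.
- Given $\sum\sigma_k=\infty$ and $\sigma_k\to0$, convergence of $\{\pi_k\}$ is guaranteed if $\sigma_k^2/\alpha_k\to0$ and $(p,s)\ne(1,\frac12)$. It is not guaranteed if $\liminf\sigma_k^2/\alpha_k>0$.

Thus a regular rule can guarantee recovery only by violating the step length condition of [14], and there is a band of rules that guarantee recovery but not dual convergence. For example, let $\psi_k\equiv1$ and $\lambda_k=k^{-t}$ with $t>0$. Primal recovery is guaranteed exactly when $1<t\le2$, and convergence to a dual optimum exactly when $\frac32<t\le2$. The general counterexamples choose among tied subproblem solutions, as (2) permits. For one of the rules proposed in [14] we also give a counterexample without ties.

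For pure subgradient directions, primal recovery goes back to Shor [15] and Larsson and Liu [9], with extensions in [7, 10] and rates in [11, 16]. The volume algorithm [3] uses the first recursion in (3) but steps from an incumbent point. Nesterov and Shikhman [12] obtain primal and dual rates for a different double averaging scheme. The closest positive result that we know is that of Ruszczyński [13], which treats subgradient averaging, with an application to dual problems, when $\sigma_k$ is proportional to $\alpha_k$. No such proportionality is needed here.

Method (2) is also a heavy-ball method with momentum $\psi_k\lambda_k/\lambda_{k-1}$. We borrow from that literature the extrapolated point of [5, 17] and the energy with a cross term of [2]. Heavy-ball cycles for constant parameters on smooth functions are studied in [6]. The mechanism behind our counterexamples, energy gained at discontinuities of the force, appears in another setting in [1].

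Section 2 proves the sufficient conditions. Section 3 constructs the failing runs and gives the complete classification of power-law rules.

## 2. Recovery of primal solutions under short step lengths

Let $G>0$ bound $\|Ax-b\|$ on $X$, and put $\Delta_k=\theta^*-\theta(\pi_k)$. Since $\theta$ is polyhedral, Hoffman's error bound [8] gives $\kappa>0$ with

$$\theta^*-\theta(\pi)\ge\kappa\operatorname{dist}(\pi,\Pi^*)\quad\text{for all }\pi. \tag{5}$$

For a regular rule, $\psi_k\le1$ gives $\alpha_k\ge1/k$, so $\sum\alpha_k=\infty$. Since $\alpha_k\to0$ and
$$\psi_k=(1-\alpha_k)\alpha_{k-1}/\alpha_k=1-(1-p+o(1))\alpha_k,$$
we have $0\le p\le1$. Define $\nu_k=\sigma_k/\alpha_{k+1}$ and $T=p-s$. Then

$$\nu_k-\nu_{k-1}=(T+o(1))\alpha_k\nu_{k-1}=(T+o(1))\sigma_{k-1}. \tag{6}$$

We repeatedly use the following standard fact. If $y_k,b_k\ge0$ and $\gamma>0$, then

$$y_{k+1}\le(1-(\gamma+o(1))\alpha_k)y_k+\alpha_kb_k\quad\Longrightarrow\quad\limsup y_k\le\limsup b_k/\gamma. \tag{7}$$

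**Lemma 1.** *For $\nu>0$ let*
$$H(k,\nu)=\Delta_k+\frac\nu2\|e_k\|^2,\qquad Z(k,\nu)=\Delta_k+\frac1{2\nu}\operatorname{dist}(\pi_k+\nu e_k,\Pi^*)^2.$$
*Then*
$$H(k+1,\nu_k)\le H(k,\nu_k)-\sigma_k\|e_k\|^2+2G^2\alpha_{k+1}\sigma_k, \tag{8}$$
$$Z(k+1,\nu_k)\le Z(k,\nu_k)-\alpha_{k+1}\Delta_k+\tfrac12G^2\alpha_{k+1}\sigma_k. \tag{9}$$

**Proof.** Write $\alpha=\alpha_{k+1}$, $\nu=\nu_k$ and $g=g_{k+1}$, so that $\sigma_k=\alpha\nu$. Concavity gives $\sigma_k\,g\cdot e_k\le\Delta_k-\Delta_{k+1}$. Squaring $e_{k+1}=e_k+\alpha(g-e_k)$ then yields (8).

Next let $z=\pi_k+\nu e_k=\pi_{k+1}+(1-\alpha)\nu e_k$, and let $\pi^*$ be its projection on $\Pi^*$. By (3), $\pi_{k+1}+\nu e_{k+1}=z+\sigma_kg$. Also $g\cdot(\pi_{k+1}-\pi^*)\le-\Delta_{k+1}$, so
$$\alpha\,g\cdot(z-\pi^*)\le-\alpha\Delta_{k+1}+(1-\alpha)(\Delta_k-\Delta_{k+1}).$$
Expanding $\|z+\sigma_kg-\pi^*\|^2/(2\nu)$ gives (9). □

From here on, let $K_k=\frac12\nu_{k-1}\|e_k\|^2$ and $H_k=\Delta_k+K_k$. For a regular rule, (6) and (8) give

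$$H_{k+1}\le H_k-(2-T+o(1))\alpha_kK_k+O(\alpha_k\sigma_k). \tag{10}$$

**Theorem 1.** *A regular rule guarantees $e_k\to0$ if and only if $\sum\sigma_k=\infty$.*

**Proof.** If $\sum\sigma_k<\infty$, take $X=[-1,1]$, $c=0$ and the constraint $x=0$, so that $\theta(\pi)=-|\pi|$. Starting from $\pi_1>\sum\sigma_k$, we get $x_k=-1$ for all $k$, and $\pi_k$ has a nonoptimal limit.

Now let $\sum\sigma_k=\infty$. Since $\nu_k>0$, (6) forces $T\ge0$. If $T>0$, divide (10) by $\nu_k$. The sequence $H_k/\nu_{k-1}\ge\frac12\|e_k\|^2$ then satisfies (7) with $\gamma=\min\{T,2\}$ and $b_k=O(\alpha_k)$, so $e_k\to0$.

Suppose that $T=0$. Put $\Phi(k,\nu)=\nu[H(k,\nu)+Z(k,\nu)]$ and $\Phi_k=\Phi(k,\nu_{k-1})$. Lemma 1 gives
$$\Phi(k+1,\nu_k)\le\Phi(k,\nu_k)-\sigma_k(\Delta_k+\nu_k\|e_k\|^2)+\tfrac52G^2\sigma_k^2 .$$
By (5),
$$|\partial\Phi(k,\nu)/\partial\nu|\le(2+G/\kappa)\Delta_k+2\nu\|e_k\|^2,$$
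while $\nu_k-\nu_{k-1}=o(\sigma_{k-1})$. Hence, for large $k$,
$$\Phi_{k+1}\le\Phi_k-\tfrac12\sigma_{k-1}H_k+3G^2\sigma_{k-1}^2.$$
Again by (5), $\Phi_k\le3\nu_{k-1}H_k+H_k^2/\kappa^2$. Setting $y_k=\Phi_k/\nu_{k-1}^2$, we obtain a constant $\gamma>0$ with

$$\Phi_{k+1}/\nu_{k-1}^2\le y_k-\gamma\alpha_k\min\{y_k,\sqrt{y_k}\}+3G^2\alpha_k^2. \tag{11}$$

If $y_k>1$ for all large $k$, then (11) eventually gives $\sqrt{\Phi_{k+1}}\le\sqrt{\Phi_k}-\gamma\sigma_{k-1}/4$, which contradicts $\sum\sigma_k=\infty$. So $y_k\le1$ infinitely often. For any such $k$ that is large enough, (6) and (11) give
$$y_{k+1}\le(1-\gamma\alpha_k/2)y_k+4G^2\alpha_k^2\le1.$$
This inequality therefore persists, and $y_k\to0$ by (7). Since $\|e_k\|^2\le2y_k$, the proof is complete. □

**Theorem 2.** *Suppose that a regular rule has $\sigma_k\to0$ and $\sum\sigma_k=\infty$. Then in every run $\theta(\pi_k)\to\theta^*$ and $\operatorname{dist}(x_k,X^*)\to0$. If also $p+2s<2$, then*
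$$\Delta_k=O(\sigma_k),\qquad \|e_k\|=O(\sqrt{\alpha_k}),\qquad \operatorname{dist}(x_k,X^*)=O(\sqrt{\alpha_k}+\sigma_k).$$

**Proof.** Since $\sigma_k\to0$, we have $s\ge0$. Hence $T\le1$, and $\rho=(2-T)/3$ is positive.

Let $q_k$ be $\pi_k$ minus its projection on $\Pi^*$, and put $V_k=q_k\cdot e_{k-1}$. By (5) and Theorem 1, $V_k=o(H_k)$. We have $\|q_{k+1}-q_k\|\le\sigma_k\|e_k\|$ and $q_k\cdot g_k\le-\Delta_k$. Therefore
$$V_{k+1}\le(1-\alpha_k)V_k-\alpha_k\Delta_k+\sigma_k\|e_k\|^2=V_k+\alpha_k(2K_k-\Delta_k+o(H_k)).$$
Combining this with (10), the quantity $F_k=H_k+\rho V_k=(1+o(1))H_k$ satisfies

$$F_{k+1}\le(1-(\rho+o(1))\alpha_k)F_k+O(\alpha_k\sigma_k). \tag{12}$$

Hence $H_k\to0$, and in particular $\Delta_k\to0$.

For the primal cost, let $L_k=cx_k+\pi_{k+1}\cdot e_k-\theta^*$. By (3),
$$L_k=(1-\alpha_k)L_{k-1}-\alpha_k\Delta_k+\sigma_k\|e_k\|^2,$$
so that

$$|L_k|\le(1-\alpha_k)|L_{k-1}|+O(\alpha_kH_k). \tag{13}$$

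Thus $L_k\to0$.

The polyhedron $\Pi^*$ is the sum of a polytope and its recession cone, and $q_k$ is bounded. So $\pi_{k+1}$ is a bounded vector plus a recession direction $h$ of $\Pi^*$. Every such $h$ satisfies $h\cdot(Ax-b)\ge0$ on $X$, since otherwise $\theta$ would tend to $-\infty$ along $h$. Consequently $cx_k\le\theta^*+L_k+O(\|e_k\|)$. Hoffman's bound for $X^*$ now gives
$$\operatorname{dist}(x_k,X^*)=O(\|e_k\|+|L_k|)\to0.$$

Finally, $p+2s<2$ means $s<\rho$, and it implies $s<1$. Divide (12) and (13) by $\sigma_k$ and apply (7). This gives $H_k=O(\sigma_k)$ and then $L_k=O(\sigma_k)$. Since $\|e_k\|^2\le2H_k/\nu_{k-1}=O(\alpha_k)$, the stated rates follow. □

Theorem 2 does not even require $\{\pi_k\}$ to be bounded. Convergence of this sequence follows from shorter steps.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that $\sigma_k^2/\alpha_k\to0$ and $(p,s)\ne(1,\frac12)$. Then in every run $\{\pi_k\}$ converges to a point of $\Pi^*$.*

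**Proof.** The hypotheses give $2s\ge p$, and hence $T<\frac12$. Multiply (12) by $\nu_k$ and apply (7) with $\gamma=\rho-T=(2-4T)/3$ and $b_k=O(\sigma_k^2/\alpha_k)$. We find $\nu_{k-1}H_k\to0$, and so $\nu_ke_k\to0$.

Let
$$\tau_k=\sum_{i\ge k}\sigma_i\prod_{j=k+1}^i(1-\alpha_j).$$
By (6), $\nu_k-(1-\alpha_{k+1})\nu_{k+1}\ge\sigma_k/2$ for large $k$, so telescoping gives $\tau_k\le2\nu_k$. The points $z_k=\pi_k+\tau_ke_k$ therefore satisfy

$$z_k-\pi_k\to0,\qquad z_{k+1}-z_k=\tau_{k+1}\alpha_{k+1}g_{k+1}. \tag{14}$$

For each vertex $v$ of $X$, let $f_v(\pi)=cv+\pi\cdot(Av-b)-\theta^*$. Then $\min_vf_v(\pi_k)=-\Delta_k\to0$. Consider the subsequences along which every $f_v(\pi_k)$ has a limit in $[0,\infty]$. Choose one, $\{k_i\}$, whose set $J$ of vertices with limit zero is minimal under inclusion.

Suppose that $\{\pi_k\}$ is not a Cauchy sequence. For small $\delta>0$, each $k_i$ is then followed by a first index $l_i$ with $\|\pi_{l_i}-\pi_{k_i}\|\ge\delta$. Take $\delta$ so small that the limits for $v\notin J$ exceed $2G\delta$. Since $\pi_{k+1}-\pi_k\to0$, we may assume that $\pi_{l_i}-\pi_{k_i}\to h$ with $\|h\|=\delta$.

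For large $i$ and $k_i\le j\le l_i$, we have $f_v(\pi_j)>0$ whenever $v\notin J$. So only vertices in $J$ solve (1) at $\pi_j$. By (14), $h$ lies in the span of $\{Av-b:v\in J\}$.

Along $\{l_i\}$, the limit of $f_v$ is its old limit plus $h\cdot(Av-b)$, which is positive for $v\notin J$. Minimality of $J$ then forces $h\cdot(Av-b)=0$ for all $v\in J$. Thus $h=0$, a contradiction. The limit of $\{\pi_k\}$ is optimal by Theorem 2. □

## 3. Failure of primal recovery and of dual convergence under longer step lengths

Our failing runs land exactly on kinks of $\theta$, where a whole interval of subgradients is available. Call $\hat d_k=\psi_kd_{k-1}$ the *arrival velocity*, so that $d_k=\hat d_k+g_k$. The next lemma describes the motion of one coordinate between two landings.

**Lemma 2.** *Suppose that $|\psi_j-1|\le\varepsilon$ and $|\lambda_j/\lambda_{j-1}-1|\le\varepsilon$ for $k<j\le k+l$, where $\varepsilon l\le\frac14$. The following hold with absolute implied constants.*

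(a) *(Excursion of length $l$.) If $g_j=-1$ for $k<j<k+l$, then exactly one value of $d_k$ gives $\pi_{k+l}=\pi_k$. For this value, $\pi_j>\pi_k$ at the intermediate iterations, and both $d_k$ and $-\hat d_{k+l}$ equal $(l-1)/2+O(\varepsilon l^2)$. Both are zero if $l=1$.*

(b) *(Flight of length $l$.) If $g_j=0$ for $k<j<k+l$, then the motion is monotone and linear in $d_k$, with*
$$\pi_{k+l}-\pi_k=l\lambda_kd_k(1+O(\varepsilon l)),\qquad \hat d_{k+l}=d_k(1+O(\varepsilon l)).$$

**Proof.** For $0\le i\le l$, both $\Psi_i=\psi_{k+1}\cdots\psi_{k+i}$ and $\lambda_{k+i}/\lambda_k$ equal $1+O(\varepsilon l)$. This gives (b).

In (a), we have $d_{k+i}=\Psi_i(d_k-b_i)$ for $i<l$, where $b_i=\sum_{j=1}^i\Psi_j^{-1}=i+O(\varepsilon l^2)$. So $\pi_{k+l}=\pi_k$ holds exactly when $d_k$ is the mean of $b_0,\dots,b_{l-1}$ with weights $\lambda_{k+i}\Psi_i$. This gives the two estimates. Since $b_i$ increases, the iterates first rise and then fall. □

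We use Lemma 2, and its mirror image, in two situations. In both, the errors $O(\varepsilon l^2)$ are assumed to be sufficiently small.

**(K)** At the kink of $-|\pi|$, any $g_k\in[-1,1]$ is available. Hence excursions on alternate sides can follow one another if their lengths differ by at most one. Excursions of length one amount to resting at the kink.

**(W)** At the kink $\pi=a$ of $-\max\{0,|\pi|-a\}$, any $g_k\in[-1,0]$ is available. Hence an excursion of length $l$ can follow or precede a flight whose speed $|d|$ at that end is within $\frac13$ of $l/2$. If $l=1$, any speed in $[0,1]$ will do. The same holds at $-a$.

**Remark 1.** The residual bound in Theorem 2 cannot be improved. Apply any regular rule to the example $\theta=-|\pi|$ of Theorem 1. Rest at zero until a large $k_0$, and at each later landing time $k$ start an excursion of length $\lceil\eta\alpha_k^{-1/2}\rceil$. By (4), $1/\alpha_k$ changes by $O(1)$ per iteration. So for small $\eta>0$ the first length is one, consecutive lengths differ by at most one, and (K) applies. At the landing times, $|e_k|\sim\frac\eta2\sqrt{\alpha_k}$. In particular, no regular rule guarantees a residual of order $o(k^{-1/2})$.

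For $a>0$, consider the problem

$$\text{Minimize }\{a(\xi_1+\xi_2):\ \xi_1-\xi_2=0,\ \xi\in X\},\qquad X=\{\xi\ge0:\ \xi_1+\xi_2\le1\}. \tag{15}$$

Its only optimum is $\xi=0$, and $\theta(\pi)=-\max\{0,|\pi|-a\}$. The subproblem solution has cost $a$ whenever $|\pi|>a$.

**Theorem 4.** *Suppose that a rule, not necessarily regular, has $\lambda_k\to0$ and*
$$|\psi_k-1|+|\lambda_k/\lambda_{k-1}-1|=O(\lambda_k). \tag{16}$$
*Then for every sufficiently small $a>0$ there is a run on (15) in which $\pi_k$ takes each of the values $\pm a$ infinitely often and $\liminf cx_k>\theta^*$.*

**Proof.** Fix a large $k_0$. The implied constants below do not depend on $a\le1$ or on $k\ge k_0$.

By (16), $1/\lambda_k$ changes by $O(1)$ per iteration. Hence, over $O(\lambda_k^{-1/2})$ iterations following $k$, Lemma 2 applies with $\varepsilon=O(\lambda_k)$, and the quantity $N_j=2a\lambda_j^{-1/2}$ changes by $O(a)$.

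Rest at $-a$ until time $k_0$. Then alternate between flights across $[-a,a]$ and excursions outside it, as follows.

- A flight starting at time $k$ has length $\lceil\lambda_k^{-1/2}\rceil$. By Lemma 2(b), its speed at both ends is $N_k+O(a)$.
- An excursion starting at time $k$ has as its length $l$ a positive integer nearest to $2N_k$.

The first flight can be launched if $a$ is so small that its speed is below one. If $l\ge2$, the error in Lemma 2(a) is $O(\lambda_kN_k^2)=O(a^2)$, and the two adjoining flights have speeds within $\frac14+O(a)$ of $l/2$. If $l=1$, these speeds lie between $0$ and $\frac34+O(a)$. For small $a$, (W) shows that the construction is a run.

The weights $\mu_j^k$ are proportional to $w_j=1/(\psi_2\cdots\psi_j)$. Split the late iterations into cycles, each beginning when $\pi_j$ leaves $[-a,a]$. Within a cycle, $w_j$ is constant up to a factor $1+o(1)$. A cycle starting at time $k$ begins with $(4a+o(1))\lambda_k^{-1/2}$ iterations of cost $a$, and these are followed by $(1+o(1))\lambda_k^{-1/2}$ iterations of nonnegative cost. If $\sum w_j=\infty$, it follows that
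$$\liminf cx_k\ge4a^2/(1+4a)>0=\theta^*.$$
If $\sum w_j<\infty$, a single iteration of cost $a$ already gives $\liminf cx_k>0$. □

**Corollary 1.** *A regular rule with $\liminf\sigma_k>0$ guarantees neither primal recovery nor dual convergence. The same is true of $\psi_k\equiv1$ and of $\psi_k=\lambda_{k-1}/\lambda_k$, when $\lambda_k=1/(c_0+c_1k)$ with $c_0\ge0$, $c_1>0$, or $\lambda_k=k^{-t}$ with $0<t<1$.*

**Proof.** The left side of (16) is $O(\alpha_k)$ in the first case and $O(1/k)$ in the others. In each case it is $O(\lambda_k)$. □

The next remark answers the open question of [14] for all the rules proposed in Remark 4 of that paper, using vertex solutions only. It is a discrete version of the flat-minimum phenomenon of [4].

**Remark 2.** Let $\sum\lambda_k=\infty$. Put $w_k=1$ if $\psi_k\equiv1$, and $w_k=\lambda_k$ if $\psi_k=\lambda_{k-1}/\lambda_k$. Then
$$\pi_{k+1}-\pi_k=(\lambda_k/w_k)D_k,\qquad D_k=\sum_{j\le k}w_jg_j,$$
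and both $\sum w_k$ and $\sum\lambda_k/w_k$ diverge. Change the constraint in (15) to $\xi_1-\omega\xi_2=0$, where $\omega>0$ is not a ratio of two finite sums of the $w_j$. If $\pi_1\notin\Pi^*$ and vertex solutions are used, then $g_k\in\{1,0,-\omega\}$ and $D_k\ne0$ for all $k$.

Suppose that $\{\pi_k\}$ converges. Then one of the two nonzero values of $g_k$ occurs only finitely often. So $D_k$ is eventually monotone, and its limit must be zero. Hence $\pi_k$ is eventually strictly monotone, and $g_k$ is eventually constant. But then $D_k$ is eventually a nonzero constant or is unbounded, a contradiction. Thus the dual iterates fail to converge from every nonoptimal starting point.

The primal sequence can also fail without any ties. The following example uses a step length rule of Larsson and Liu [9].

**Theorem 5.** *Let $\psi_k\equiv1$, $\lambda_k=2/(1+2k)$, and $a=\frac12$ in (15). There is a starting point from which every subproblem has a unique solution and $x_k$ converges to the feasible but nonoptimal point $(\frac14,\frac14)$.*

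**Proof.** Let $k_i=i(i+1)/2$. On the successive blocks $k_{i-1}<j\le k_i$, $i=1,2,\dots$, prescribe $g_j=1,0,-1,0,1,\dots$. Then $d_j=(-1)^{n-1}n$ for $k_{2n-1}\le j\le k_{2n}$. Define numbers $t_i$ by
$$\pi_{k_{2n-1}}=(-1)^n(\tfrac12+t_{2n-1}),\qquad \pi_{k_{2n}}=(-1)^{n-1}(\tfrac12-t_{2n}).$$
Sum the steps between these times, pairing terms symmetrically. With $y=2n+1$, we get
$$t_{2n-1}-t_{2n}=P_n=\frac1n\sum_{h=1}^n\frac{(h-\frac12)^2}{4n^4-(h-\frac12)^2},\qquad t_{2n}+t_{2n+1}=Q_n=\sum_{h=1}^n\frac{2h^2}{y^4/4-h^2}.$$
The numerators sum to $n(4n^2-1)/12$ and $y(y^2-1)/12$, respectively. Bounding the denominators gives
$$0<P_n<\frac1{12n^2},\qquad \frac1y-\frac1{y^3}<3Q_n<\frac1y.$$
Since $y^3>(y+1)^2>y(y+2)$, the numbers $R_n=Q_n-P_{n+1}$ satisfy $1/(y+2)<3R_n<1/y$. They therefore decrease to zero.

Choose $\pi_1$ so that $t_2=R_1-R_2+R_3-\cdots$. From $t_{2n}+t_{2n+2}=R_n$ we obtain $0<t_{2n}<R_n$ for all $n$. Hence
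$$0<t_{2n}<t_{2n-1}<\frac1{4n}.$$
The steps taken at times $k_{2n-1}$ and $k_{2n}$ have length at least $n/(2n^2+n+\frac12)>1/(4n)$. Each of them therefore strictly crosses the adjacent kink.

The motion is monotone on even blocks, and it turns around once on odd blocks. So $|\pi_j|<\frac12$ on even blocks, while on odd blocks $|\pi_j|>\frac12$ with the required sign. Thus the prescribed $g_j$ come from unique subproblem solutions. The vertices $(1,0)$ and $(0,1)$ each occur with frequency $\frac14$, which gives the stated limit. □

It remains to show that the dual iterates can fail to converge when recovery succeeds. We use a second coordinate to store energy, which is released whenever the moving coordinate reaches an end of $\Pi^*$.

**Theorem 6.** *Suppose that a regular rule has $\sigma_k\to0$ and $\liminf\sigma_k^2/\alpha_k>0$. Then there is a run, on a problem with two coupling constraints, in which $x_k$ converges to the unique primal optimum but $\{\pi_k\}$ does not converge.*

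**Proof.** Minimize $a(\xi_3+\xi_4)$ over the unit simplex in $\mathbb R^4$, subject to $\xi_1-\xi_2=0$ and $\xi_3-\xi_4=0$. The optimum is unique. Since $\sum\sigma_k=\infty$, Theorem 2 gives the primal assertion for every run. With $\pi=(u,v)$, we have
$$\theta(u,v)=-\max\{|u|,\,|v|-a\}.$$
In the strip $|v|\le a$, we can keep the second component of $g_k$ at zero and steer $u$ by (K). While $u$ rests at zero, we can steer $v$ by (W). We construct a run in which $v$ crosses the strip infinitely often.

*Step 1: two reflections.* Suppose that $u_k=0$, $0\le a-v_k\le\lambda_kN$ and $\hat d_k=(N',N)$, where $|N'-\beta N|\le1$ and $\beta\in\{4,\frac14\}$. A *continuation* is any admissible choice of the $g_i$ for $k\le i\le k+25N$.

Let $N\to\infty$, with $\alpha_kN\to0$ and $\lambda_kN^2/a\to0$. Measure $i-k$ and $d_i$ in units of $N$, and $(u_i,v_i-a)$ in units of $\lambda_kN^2$. By the Arzelà–Ascoli theorem, any sequence of continuations has a subsequence converging, together with its velocities, to a $C^1$ path $y$. This path has $y(0)=0$ and $y'(0)=(\beta,1)$. Away from the kinks it satisfies
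$$y''=-\nabla\max\{|y_1|,y_2\}.$$
These conditions determine $y$, because the following piecewise parabolic paths cross all kinks transversally.

- For $\beta=4$, the first kink is reached at time $6$, with $y=(6,6)$ and $y'=(-2,1)$. The second is reached at time $10$, with $y=(-2,2)$ and $y'=(-2,-3)$. Afterwards $y_2'=-3$.
- For $\beta=\frac14$, the first kink is reached at time $\frac32$, with $y=(\frac38,\frac38)$ and $y'=(\frac14,-\frac12)$. Afterwards $y_2'=-\frac12$.

In both cases, from time $11$ on we have $y_2<0$ and $|y_1'|\le\sqrt8$, and $y_1$ changes sign at intervals shorter than $6$. Thus every continuation reverses $v$ and multiplies its speed by $3+o(1)$ or by $\frac12+o(1)$, respectively.

*Step 2: landing again on $u=0$.* Let $j\ge k$ be the latest time at which any continuation is at a kink of $\theta$. We claim that $j\ge k+12N$.

Suppose not, and take a continuation that is at a kink at time $j$. Two vertices are optimal there, and their subgradients differ by at least one in the first component. Let $g_j$ range over the segment between these subgradients. None of the resulting continuations meets another kink. By induction on $i>j$, their iterates $\pi_i$ form a segment inside one region of linearity, so they all use the same $g_i$. The two extreme continuations therefore have values of $u_i$ differing by at least $(1-o(1))\lambda_k(i-j)$.

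By Step 1, there is an $i\ge k+18N$ such that $u$ changes sign between $i$ and $i+1$. This happens in both continuations. Their values of $u_i$ then have the same sign and modulus at most $3\lambda_kN$, yet they differ by at least $(6-o(1))\lambda_kN$. This proves the claim.

So some continuation has a time $j\in[k+12N,k+25N]$ at which $u_j=0$, the arrival speed of $u$ is at most $3N$, and $0<a-v_j=O(\lambda_kN^2)$.

Fix a large integer $N_0$ such that Steps 1 and 2 apply, with speed factors accurate to one percent, whenever $N\ge N_0/4$ and both $\alpha_kN$ and $\lambda_kN^2/a$ are sufficiently small. Choose $k_0$ with $\sigma_{k_0}=\max_{k\ge k_0}\sigma_k$, and set
$$a=(N_0\sigma_{k_0})^2.$$
There are arbitrarily large such $k_0$. From now on $o(1)$ refers to $k_0\to\infty$, so $a=o(1)$.

*Step 3: crossing the strip.* Call a time $j\ge k_0$ *good* if the following hold, where $N$ is the arrival speed of $v$:

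- $v_j$ lies in the strip, within $a/10$ of one edge, and moves toward the other edge;
- $u_j=0$, and the arrival speed of $u$ is at most $7N$;
- $\sqrt a/3\le\sigma_jN\le4\sqrt a$.

At a good time $N\ge N_0/3$. Since $\alpha_j=O(\sigma_j^2)$, we also have
$$\alpha_jN^2=O(a),\qquad \lambda_jN^2/a=O(\alpha_j/\sigma_j)=o(1).$$
Let $v$ fly across the strip, and let $k$ be its last time inside. The number $k-j$ is of exact order $\sqrt a/\alpha_j$. During this flight, $\alpha$, $\sigma$, $\lambda$ and the speed of $v$ change by factors $1+o(1)$. Moreover, $N^2=o(k-j)$.

Take $\beta=4$ if $\sigma_jN\le\sqrt a$, and $\beta=\frac14$ otherwise. During the flight, let $u$ begin with an excursion matching its arrival speed. Decrease the excursion lengths one at a time until $u$ rests. After a suitable wait, increase them one at a time up to an integer nearest to $2\beta$ times the speed of $v$ at time $k$. These excursions take $O(N^2)$ iterations in total, so the wait can be chosen to make the last one end exactly at time $k$. They are admissible by (K), since the errors in Lemma 2 are $O(\alpha_jN^2)=o(1)$.

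Up to the symmetries of $\theta$, we are now in the situation of Step 1. Steps 1 and 2 lead to a later landing at which the product $\sigma N$ has been approximately tripled if it was at most $\sqrt a$, and approximately halved otherwise. This landing is again a good time, at the opposite edge.

*Step 4: the first good time.* Rest at $(0,-a)$ until time $k_0$, and keep $u$ at rest. Make flights of $v$ with speeds $i/2-\frac14+o(1)$, for $i=1,\dots,2N_0$. Separate flights $i$ and $i+1$ by an excursion of length $i$.

The flight lengths are of order $a/\lambda_{k_0}=N_0^2\sigma_{k_0}/\alpha_{k_0}$. This tends to infinity and is $o(1/\alpha_{k_0})$. So Lemma 2(b) allows these speeds, and (W) allows the transitions. One iteration after the last flight is launched, we are at a good time. By Step 3, the crossings then continue forever. □

**Corollary 2.** *Let $0<r\le1$, $t>0$ and $\lambda>0$. Take $\lambda_k=\lambda k^{-t}$ and $\psi_k=(k^r-1)/(k-1)^r$ for $k\ge2$, so that $\alpha_k=k^{-r}$. Then*

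(i) *$e_k\to0$ is guaranteed if and only if $t\le1+r$;*

(ii) *primal recovery is guaranteed if and only if $r<t\le1+r$;*

(iii) *convergence of $\{\pi_k\}$ to a dual optimum is guaranteed if and only if $3r/2<t\le1+r$.*

**Proof.** The rule is regular, with $(p,s)=(0,0)$ if $r<1$ and $(p,s)=(1,t-1)$ if $r=1$. We have $\sigma_k=\lambda k^{r-t}$ and $\sigma_k^2/\alpha_k=\lambda^2k^{3r-2t}$. Theorems 1–3 give sufficiency. Necessity follows from the example in Theorem 1 when $t>1+r$, from Corollary 1 when $t\le r$, and, for (iii), from Theorem 6 when $r<t\le3r/2$. □

The step length condition of [14] corresponds here to $t\le r$, which is disjoint from the range in (ii).

Two questions remain. First, we have not decided dual convergence for regular rules with $(p,s)=(1,\frac12)$ and $\sigma_k^2/\alpha_k\to0$, such as $\psi_k\equiv1$ with $\lambda_k=k^{-3/2}/\log(k+1)$. Second, Theorems 4 and 6 use nonvertex solutions at ties, and Theorem 5 uses one special starting point. We do not know whether the thresholds change when only vertex solutions and generic starting points are allowed.

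## References

[1] M. Arnold and V. Zharnitsky, "Pinball dynamics: unlimited energy growth in switching Hamiltonian systems", *Comm. Math. Phys.* **338**, 501–521 (2015).

[2] H. Attouch, Z. Chbani and H. Riahi, "Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3", *ESAIM Control Optim. Calc. Var.* **25** (2019).

[3] F. Barahona and R. Anbil, "The volume algorithm: producing primal solutions with a subgradient method", *Math. Programming* **87**, 385–399 (2000).

[4] A. Cabot, H. Engler and S. Gadat, "On the long time behavior of second order differential equations with asymptotically small dissipation", *Trans. Amer. Math. Soc.* **361**, 5983–6017 (2009).

[5] E. Ghadimi, H.R. Feyzmahdavian and M. Johansson, "Global convergence of the heavy-ball method for convex optimization", *Proc. European Control Conference*, 2015.

[6] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method", *Math. Programming* (2025).

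[7] E. Gustavsson, M. Patriksson and A.-B. Strömberg, "Primal convergence from dual subgradient methods for convex optimization", *Math. Programming* **150**, 365–390 (2015).

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards* **49**, 263–265 (1952).

[9] T. Larsson and Z. Liu, "A primal convergence result for dual subgradient optimization with application to multicommodity network flows", Research Report, Linköping Institute of Technology, 1989.

[10] T. Larsson, M. Patriksson and A.-B. Strömberg, "Ergodic, primal convergence in dual subgradient schemes for convex programming", *Math. Programming* **86**, 283–312 (1999).

[11] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods", *SIAM J. Optim.* **19**, 1757–1780 (2009).

[12] Yu. Nesterov and V. Shikhman, "Dual subgradient method with averaging for optimal resource allocation", *European J. Oper. Res.* **270**, 907–916 (2018).

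[13] A. Ruszczyński, "A merit function approach to the subgradient method with averaging", *Optim. Methods Softw.* **23**, 161–172 (2008).

[14] H.D. Sherali and G. Choi, "Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs", *Oper. Res. Lett.* **19**, 105–113 (1996).

[15] N.Z. Shor, *Minimization Methods for Non-differentiable Functions*, Springer, Berlin, 1985.

[16] S. Supittayapornpong, L. Huang and M.J. Neely, "Time-average optimization with non-convex decision set and its convergence", arXiv:1610.02617 (2016).

[17] W. Tao, S. Long, G. Wu and Q. Tao, "The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods", *Proc. ICLR*, 2021.
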